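\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\qbf}{\mathbf{q}}

\begin{document}

\title{Coded Multicast for Correlated Sources:\\
A Counterexample to a Rate Bound and\\
a Short Proof of a Corrected One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation among library files creates coding opportunities in a
cache-aided network. Hassanzadeh, Tulino, Llorca and Erkip stated an upper
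bound on the expected rate of CA-RAP/CM, a scheme that uses these
opportunities. We show that their bound is false in general: in a two-file
network it lies below the rate that every scheme requires. We replace two
of its coefficients and give a short proof of the resulting bound, for
arbitrary demand and caching distributions. The proof fixes one
representative for each missing packet in advance, so no coloring algorithm
has to be analyzed. It yields the original bound when there are at most two
receivers, or when each file is matched with at most one cached file,
counting itself. On symmetric libraries made of many independent groups of
nearly identical files, the corrected bound is asymptotically exact for
CA-RAP/CM.
\end{abstract}

\section{Introduction}

When receivers hold parts of a library in their caches, one coded
transmission can serve several of them \cite{MN14}. The gain persists if
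the caches are filled at random \cite{MN15} and if the demands follow a
popularity distribution \cite{Ji}. These works assume independent files.
For correlated files, Hassanzadeh, Tulino, Llorca and Erkip \cite{HTLE}
proposed Correlation-Aware RAndom Popularity-based caching with Coded
Multicast delivery (CA-RAP/CM), in which the sender may deliver a packet
correlated with the requested one and then refine it. Their main result
\cite[Thm.~1]{HTLE} is an upper bound on the expected rate.

The proof is deferred in \cite{HTLE} to a longer preprint. The arXiv paper
carrying that title \cite{HTLE-GW} is devoted to a different scheme, based
on Gray--Wyner coding. The closest arguments known to us are the analysis
of greedy coloring for independent files in \cite[App.~A]{Ji}, and its
counterpart for correlated files and uniform demands in \cite{HTLE-dyn}.

Our aim was a simpler proof of \cite[Thm.~1]{HTLE}. That aim cannot be met
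in full, because \emph{the theorem is false as stated}. We prove the
following instead.
\begin{itemize}
\item The bound holds for all demand distributions, caching distributions
and match matrices once its coefficients $\lambda,\lambda^*$ are replaced
by explicit coefficients $\Lambda\ge\lambda$ and $\Lambda^*\ge\lambda^*$
(Theorem~\ref{thm:main}).
\item The original bound holds for at most two receivers. It also holds for
any number of receivers if the files matched with each file include a fully
cached one, or at most one cached one (Corollary~\ref{cor:orig}).
\item The original bound can lie below the rate of every scheme
(Proposition~\ref{prop:cut}). For each $n\ge3$, it fails for CA-RAP/CM with
$n$ receivers on a family of libraries for which the corrected bound is
asymptotically exact (Proposition~\ref{prop:tight}).
\end{itemize}

The ingredients of the proof are known. Forming XORs separately for each
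subset of receivers is due to Maddah-Ali and Niesen \cite{MN15}. Jin, Cui,
Liu and Caire \cite{Jin} observed that, for independent files, this matches
the first greedy coloring of \cite{Ji}. The averaging over demands follows
\cite{Ji}. Preferring a widely cached packet is an idea from the greedy
algorithm of \cite{HTLE}, and to our recollection it also underlies the
analysis in \cite{HTLE-dyn}. We have not compared the expressions of
\cite{HTLE-dyn} with ours, and we claim no novelty for the uniform case.
Our simplification is to make that preference a fixed rule, applied to each
packet separately. The rate then follows from symmetry and Chebyshev's
inequality.

Sec.~\ref{sec:model} recalls the model and the original bound.
Sec.~\ref{sec:scheme} proves the corrected bound and compares the two.
Sec.~\ref{sec:counter} contains the counterexamples, and
Sec.~\ref{sec:concl} concludes.

\section{Network Model and Problem Formulation}\label{sec:model}

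\textbf{Notation:} We write $[n]=\{1,\dots,n\}$. Empty products and $0^0$
equal $1$.

A sender holds $m$ possibly dependent files $W_1,\dots,W_m$, each uniform
on $\{0,1\}^F$. It reaches $n$ receivers over a noiseless shared link, and
each receiver can store $MF$ bits. The requests $f_1,\dots,f_n$ are i.i.d.\
with law $\qbf$. Every file is cut into $B$ packets of equal length. Given
$\delta\in[0,1]$, two packets are \emph{$\delta$-correlated} if their joint
entropy is at most $(1+\delta)F/B$. The scheme CA-RAP/CM has the following
parts.

\begin{itemize}
\item \textbf{Cache Encoder:} Given a caching distribution $\pbf$, put
$x_f=p_fM\in[0,1]$. Each receiver stores a uniformly random set of
$\lfloor x_fB\rfloor$ packets of file $f$, independently across receivers
and files. Let $\eta(a)$ be the set of receivers that store packet $a$.

\item \textbf{Conflict Graph:} Each packet that a receiver requests and
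lacks gives a \emph{cluster} of vertices belonging to that receiver. Its
\emph{root} carries the packet itself. Its other vertices carry the other
cached or requested packets that are $\delta$-correlated with it. Vertices
of one cluster are adjacent. Vertices of different clusters are nonadjacent
exactly when they carry the same packet, or when the packet of each is
stored by the receiver of the other.

\item \textbf{Multicast Encoder:} A \emph{cluster coloring} selects one
vertex in each cluster. The selected vertices whose packets their own
receivers lack are colored, with adjacent vertices colored differently. For
each color, the sender transmits the XOR of the distinct packets of that
color. For each selected vertex other than a root, it adds a
\emph{refinement}. This is charged the conditional entropy of the requested
packet given the selected one, hence at most $\delta F/B$ bits. The encoder
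uses a cluster coloring of least total length.
\end{itemize}

The rate $R$ is this length divided by $F$ and averaged over the demands.
It depends on the random cache configuration. For a constant $r$, we say
that $R\le r$ \emph{with high probability} (w.h.p.) if
$\PP(R\le r+\epsilon)\to1$ for every $\epsilon>0$, as first $F\to\infty$
and then $B\to\infty$. Lower bounds are read in the same way.

\begin{remark}\label{rem:conv}
Three points are read here as the authors of \cite{HTLE} later state them
in \cite[Secs.~II, III-B]{HTLE-dyn}. The correlation threshold is
normalized by the packet length. A reference packet that its receiver
already stores is not transmitted. The error probability is averaged over
the library. For a library that is i.i.d.\ across symbol positions, the
charge for a refinement is then achievable: $L$ symbols of $X$ can be
conveyed with $LH(X|Y)+o(L)$ bits and vanishing error to a decoder holding
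the corresponding symbols of $Y$ \cite{SW}.
\end{remark}

\begin{definition}[Match Matrix]
The entry $\Gbf_{gf}$ is the largest integer such that every packet of file
$f$ can be assigned that many $\delta$-correlated packets of file $g$, with
no packet assigned twice.
\end{definition}

Both files have $B$ packets, so $\Gbf_{gf}\in\{0,1\}$, and assigning each
packet to itself gives $\Gbf_{ff}=1$.\footnote{The numerical section of
\cite{HTLE} uses fractional entries. These fall outside the definition, and
we do not treat them.} The matrix is held fixed in the limits above. Put
\[
\Nc_f=\{g:\Gbf_{gf}=1\},\qquad y_f=\prod_{g\in\Nc_f}(1-x_g).
\]
Let $\Ac_{f,b}$ be the list of packets assigned to packet $b$ of file $f$.
It has one packet from each file of $\Nc_f$, in a fixed order of these
files, and it begins with the packet itself. For a given $f$, the lists
$\Ac_{f,1},\dots,\Ac_{f,B}$ are disjoint.

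For an array $c=(c_{\ell,f})$, write
$\langle c\rangle_\ell=\EE[\max_{u\le\ell}c_{\ell,f_u}]$. In \cite{HTLE}
this appears as $\sum_f\rho_{\ell,f}c_{\ell,f}$, where $\rho_{\ell,\cdot}$
is the law of the maximizing request. Define
\begin{align}
U(c,c^*)&=\sum_{\ell=1}^n\binom n\ell
 \big(\langle c\rangle_\ell+\delta\ell\langle c^*\rangle_\ell\big)\notag\\
&\qquad+\delta n\sum_{f=1}^m q_f(1-x_f-y_f),\label{eq:U}\\
\bar m&=\sum_{f=1}^m\big(1-(1-q_f)^n\big).\notag
\end{align}
In this notation, \cite[Thm.~1]{HTLE} asserts that w.h.p.
\begin{equation}\label{eq:claim}
R\le\min\{U(\lambda,\lambda^*),\ \bar m\},
\end{equation}
where
\begin{align*}
\lambda_{\ell,f}&=y_f^{\,n-\ell+1}
 \Big(1-\prod_{g\in\Nc_f}(1-x_g^{\ell-1})\Big),\\
\lambda^*_{\ell,f}&=y_f^{\,n-\ell+1}(1-x_f^{\ell-1})
 \Big(1-\!\!\prod_{g\in\Nc_f\setminus\{f\}}\!\!(1-x_g^{\ell-1})\Big).
\end{align*}

\section{Coded Multicast Delivery with Fixed Representatives}
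\label{sec:scheme}

Since the encoder minimizes over cluster colorings, any one coloring gives
an upper bound on its rate. We begin with the situation that
\eqref{eq:claim} leaves out.

\begin{example}\label{ex}
Let $n=3$. Receiver~1 needs a packet $a$ whose list is $(a,a')$, with
$\eta(a)=\{2\}$ and $\eta(a')=\{3\}$. It can obtain $a$ from an XOR shared
with receiver~2, or $a'$ from an XOR shared with receiver~3. Either way it
takes part in a transmission. As we shall see, however, $\lambda$ counts a
list only if one of its sets $\eta(\cdot)$ contains all the others. This
list is not counted.
\end{example}

\subsection{The Cluster Coloring}\label{sub:color}

Fix the demands. For each receiver $u$ and each $b\in[B]$, consider the
list $\Ac_{f_u,b}$.
\begin{enumerate}
\item If $u$ stores the first packet, nothing is needed.
\item If $u$ lacks the first packet but stores another, select that one.
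Only a refinement is needed.
\item Otherwise select the earliest packet $a$ in the list that maximizes
$|\eta(a)|$. Call it the \emph{representative}, and append its vertex to
the \emph{queue} $(u,S)$, where $S=\{u\}\cup\eta(a)$.
\end{enumerate}
A representative other than the first packet has $\eta(a)\ne\emptyset$, so
it does appear in the cluster.

For each $S$ and $j$, give one new color to the $j$th entries of the queues
$(u,S)$, $u\in S$, skipping queues that are too short. An entry of $(u,S)$
is stored by every other receiver in $S$, so vertices of the same color are
nonadjacent. If queue $(u,S)$ has length $L_{u,S}$, the number of colors is
\begin{equation}\label{eq:colors}
\sum_{\emptyset\ne S\subseteq[n]}\ \max_{u\in S}L_{u,S}.
\end{equation}

\subsection{Statistics of the Cache Configuration}

The treatment of a list $\Ac_{f,b}$ depends only on its \emph{profile}
$(\eta(a))_{a\in\Ac_{f,b}}$. Let $(T_g)_{g\in\Nc_f}$ be independent random
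subsets of $[n]$, where $T_g$ contains each receiver independently with
probability $x_g$.

\begin{lemma}\label{lem:lln}
For each file $f$ and each set $E$ of profiles, the fraction of $b\in[B]$
for which $\Ac_{f,b}$ has its profile in $E$ tends in probability to
$\pi=\PP((T_g)\in E)$ as $B\to\infty$.
\end{lemma}

\begin{proof}
Two different lists contain two distinct packets of each file $g\in\Nc_f$.
The indicators that a given receiver stores these two packets converge in
law to independent Bernoulli$(x_g)$ variables. Different receivers and
files are independent. Hence the joint law of the two profiles, which is
the same for every pair of lists, converges to that of two independent
copies of $(T_g)$. The fraction thus has mean tending to $\pi$ and second
moment tending to $\pi^2$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Performance of CA-RAP/CM}

\begin{theorem}\label{thm:main}
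Let $K_g\sim\mathrm{Bin}(n-1,x_g)$, $g\in[m]$, be independent, and put
$\widehat K_f=\max_{g\in\Nc_f}K_g$. Define
\begin{align*}
\Lambda_{\ell,f}&=y_f\,\PP(\widehat K_f=\ell-1)\Big/\binom{n-1}{\ell-1},\\
\Lambda^*_{\ell,f}&=y_f\,\PP(K_f<\widehat K_f=\ell-1)
 \Big/\binom{n-1}{\ell-1}.
\end{align*}
For all $n,m,M,\qbf,\pbf,\delta$ and $\Gbf$ in the model of
Sec.~\ref{sec:model}, the rate of CA-RAP/CM satisfies w.h.p.
\[
R\le\min\{U(\Lambda,\Lambda^*),\ \bar m\}.
\]
\end{theorem}

\begin{proof}
First select every root and use one color per distinct packet. This costs
at most one file length for each distinct request, so $R\le\bar m$.

Now use the coloring of Sec.~\ref{sub:color}. Fix the demands, a receiver
$u$ and a set $S\ni u$. Put $f=f_u$ and $\ell=|S|$, and apply the rule to
the random profile $(T_g)$. Cases 1, 2 and 3 have probabilities $x_f$,
$1-x_f-y_f$ and $y_f$.

Conditionally on case~3, the sizes $|T_g|$ have the joint law of the $K_g$,
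and we identify them. The representative is then stored by $\widehat K_f$
receivers, and it differs from the root exactly when $K_f<\widehat K_f$.
The rule chooses it from the sizes alone. Given the sizes, its set of
storing receivers is therefore uniform among the subsets of
$[n]\setminus\{u\}$ of size $\widehat K_f$. Hence the list contributes an
entry to queue $(u,S)$ with probability $\Lambda_{\ell,f}$, and an entry
that needs a refinement with probability $\Lambda^*_{\ell,f}$.

Charge each color $1/B$ and each refinement $\delta/B$. By
\eqref{eq:colors} and Lemma~\ref{lem:lln}, the total charge tends in
probability to
\begin{multline*}
\sum_{S\ne\emptyset}\Big(\max_{u\in S}\Lambda_{|S|,f_u}
 +\delta\sum_{u\in S}\Lambda^*_{|S|,f_u}\Big)\\
 +\delta\sum_{u=1}^n(1-x_{f_u}-y_{f_u}).
\end{multline*}
Bound the sum over $u\in S$ by $|S|$ times its largest term, and average
over the finitely many demand vectors. The requests are i.i.d.\ and there
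are $\binom n\ell$ sets of size $\ell$, so the result is
$U(\Lambda,\Lambda^*)$.
\end{proof}

\begin{remark}
With $\Phi_g(k)=\PP(K_g\le k)$, we have
\[
\PP(\widehat K_f=k)=\prod_{g\in\Nc_f}\Phi_g(k)-\prod_{g\in\Nc_f}\Phi_g(k-1).
\]
To obtain $\PP(K_f<\widehat K_f=k)$, replace the factor $\Phi_f(k)$ in the
first product by $\Phi_f(k-1)$. At most $nB$ queues are nonempty, so our
coloring takes time polynomial in $n$, $m$ and $B$. We make no claim about
the rate of the greedy algorithm of \cite{HTLE}.
\end{remark}

\subsection{Comparison with the Original Bound}

Call a file $f$ \emph{split} if $x_g<1$ for all $g\in\Nc_f$ and $x_g>0$ for
at least two $g\in\Nc_f$.

\begin{lemma}\label{lem:compare}
We always have $\lambda_{\ell,f}\le\Lambda_{\ell,f}$ and
$\lambda^*_{\ell,f}\le\Lambda^*_{\ell,f}$. Both are equalities if $n\le2$
or if $f$ is not split. If $n\ge3$ and $f$ is split, then
$\lambda_{2,f}<\Lambda_{2,f}$.
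\end{lemma}

\begin{proof}
Fix $u\in S$ with $|S|=\ell$, and let $T=S\setminus\{u\}$. Let $Q$ be the
event that the profile $(T_g)$ contributes to queue $(u,S)$. By the
preceding proof,
\[
\Lambda_{\ell,f}=\PP(Q),\qquad\Lambda^*_{\ell,f}=\PP(Q,\ T_f\ne T).
\]
Let $Q_0$ be the event that every $T_g$ is contained in $T$ and some $T_g$
contains $T$. The first condition concerns only the $n-\ell+1$ receivers
outside $T$, and the second only those inside. By independence,
\[
\lambda_{\ell,f}=\PP(Q_0),\qquad\lambda^*_{\ell,f}=\PP(Q_0,\ T_f\ne T).
\]
Since $Q_0\subseteq Q$, both inequalities follow.

On $Q\setminus Q_0$, no set of the profile contains $u$, one equals $T$,
and another satisfies $T_g\not\subseteq T$ and $|T_g|\le|T|$. These two are
incomparable subsets of $[n]\setminus\{u\}$, and so both are nonempty. This
has probability zero unless $n\ge3$ and $f$ is split.

Finally, let $n\ge3$ and let $f$ be split. Take distinct receivers $u,v,w$
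and $T=\{v\}$. Take $g,g'\in\Nc_f$ with $x_g,x_{g'}>0$ and $g$ listed
before $g'$. The profile with $T_g=\{v\}$, $T_{g'}=\{w\}$ and all other
sets empty has positive probability and lies in $Q\setminus Q_0$.
\end{proof}

Theorem~\ref{thm:main} and Lemma~\ref{lem:compare} give the following.

\begin{corollary}\label{cor:orig}
If $n\le2$, or if no file is split, then the original bound
\eqref{eq:claim} holds w.h.p.
\end{corollary}

This covers $\Gbf=\mathbf I$. It also covers libraries that fall into
groups of matched files with only one file cached from each group.

\section{Counterexamples and Discussions}\label{sec:counter}

We first show that no better analysis, and no other scheme, can establish
\eqref{eq:claim} in general. The lower bound used is the one-receiver
cut-set bound of \cite{MN14}.

\begin{proposition}\label{prop:cut}
Let $m=2$, $n=20$, $M=\frac12$, $\qbf=\pbf=(\frac12,\frac12)$ and
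$0\le\delta\le\frac1{20}$. Let $W_2=W_1\oplus Z$, where $Z$ is independent
of $W_1$ and has i.i.d.\ bits of entropy $\delta$. Then
$U(\lambda,\lambda^*)<0.35$, whereas every caching scheme with vanishing
error probability has asymptotic expected rate at least $0.5$.
\end{proposition}

\begin{proof}
All entries of $\Gbf$ equal $1$. Both files have $x_f=x=\frac14$ and
$y_f=y=\frac9{16}$, and
\[
\lambda^*_{\ell,f}\le\lambda_{\ell,f}\le2y^{n-\ell+1}x^{\ell-1}.
\]
By the binomial theorem and $(13/16)^2<2/3$,
\[
\sum_{\ell=1}^n\binom n\ell\langle\lambda\rangle_\ell
\le\frac{2y}{x}(x+y)^{20}<\frac92\Big(\frac23\Big)^{10}<0.08.
\]
Since $\delta\ell\le\delta n\le1$ and $1-x-y=\frac3{16}$, \eqref{eq:U}
gives $U(\lambda,\lambda^*)<0.16+\frac3{16}<0.35$.

Now take any scheme with error probability $P_e$, and let
$0<\epsilon<\frac12$. Condition on the demands and on any randomness of the
scheme. There are at most $2^{(1-\epsilon)F+1}$ pairs consisting of a cache
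content and a codeword of length at most $(\frac12-\epsilon)F$. The file
requested by receiver~1 is uniform on $2^F$ values. So the probability that
the codeword is this short and receiver~1 decodes correctly is at most
$2^{1-\epsilon F}$. The expected length is therefore at least
\[
(\tfrac12-\epsilon)F\,(1-P_e-2^{1-\epsilon F}).
\]
Divide by $F$, let $F\to\infty$, and then let $\epsilon\to0$.
\end{proof}

This example does not depend on the conventions of Remark~\ref{rem:conv}. A
more generous correlation threshold leaves $\Gbf$ unchanged, and the lower
bound applies to every scheme, also under a worst-case error criterion.
Minimizing \eqref{eq:claim} over $\pbf$ does not remove the contradiction,
since it can only lower the claimed rate.

We next show that $\Lambda$ is the right replacement for $\lambda$ on
symmetric libraries. Fix $n$ and numbers $\xi_1,\dots,\xi_d\in[0,1]$, not
all zero. For $\delta<1$, a \emph{grouped library} is i.i.d.\ across symbol
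positions and consists of $N$ independent groups of $d$ files. Any two
files of one group have conditional entropy at most $\delta F$; identical
or slightly noisy copies will do. Demands are uniform, and the $i$th file
of each group has $x_f=\xi_i$, so that $M=N\sum_i\xi_i$.

Here two packets are $\delta$-correlated exactly when they have the same
group and the same position $b$. Thus $\Nc_f$ is the group of $f$, and
$y_f=y$, $\lambda_{\ell,f}=\lambda_\ell$ and
$\Lambda_{\ell,f}=\Lambda_\ell$ do not depend on $f$. The numbers
\[
\psi=\sum_{\ell=1}^n\binom n\ell\lambda_\ell,\qquad
\Psi=\sum_{\ell=1}^n\binom n\ell\Lambda_\ell
\]
depend on neither $N$ nor $\delta$.

\begin{proposition}\label{prop:tight}
On a grouped library, the rate of CA-RAP/CM satisfies w.h.p.
\[
\Big(1-\frac{n(n-1)}{2N}\Big)\Psi\le R\le U(\Lambda,\Lambda^*)
\le\Psi+\delta n.
\]
If $n\ge3$, all $\xi_i<1$ and at least two $\xi_i$ are positive, then
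\eqref{eq:claim} fails whenever $N$ is large enough and $\delta$ is small
enough.
\end{proposition}

\begin{proof}
We have $\lambda^*_{\ell,f}\le\Lambda^*_{\ell,f}\le\Lambda_\ell$ and
$\sum_\ell\ell\binom n\ell\Lambda_\ell=ny$. Hence \eqref{eq:U} gives
\begin{equation}\label{eq:both}
U(\Lambda,\Lambda^*)\le\Psi+\delta n,\qquad
U(\lambda,\lambda^*)\le\psi+\delta n.
\end{equation}
With Theorem~\ref{thm:main}, this proves the upper bounds.

With probability at least $1-n(n-1)/(2N)$, the requests lie in distinct
groups. Fix such demands. The packets of each cluster then lie in its list,
and different clusters share no packet. Call a cluster \emph{queued} if it
falls under case~3 of Sec.~\ref{sub:color}, and give it weight $1/|S|$ if
that rule sends it to $(u,S)$.

Consider an arbitrary cluster coloring. Every queued cluster must receive a
color. If two of them share a color, the selected packet of each is stored
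by the receiver of the other. These two receivers are different, because no
receiver stores a packet of its own queued clusters. So if $k$ queued
clusters share a color, each of their selected packets is stored by at
least $k-1$ receivers. The representative maximizes the number of storing
receivers, so each of these clusters has $|S|\ge k$. Every color thus
carries weight at most $1$, and the number of colors divided by $B$ is at
least
\[
\sum_{S\ne\emptyset}\frac1{|S|}\sum_{u\in S}\frac{L_{u,S}}B .
\]
As in the proof of Theorem~\ref{thm:main}, this tends in probability to
$\sum_{S\ne\emptyset}\Lambda_{|S|}=\Psi$. Averaging over the demands proves
the lower bound.

Under the final hypotheses, Lemma~\ref{lem:compare} gives $\Psi>\psi$. For
large $N$ and small $\delta$, the lower bound on $R$ then exceeds
$\psi+\delta n$. By \eqref{eq:both}, this contradicts \eqref{eq:claim}.
\end{proof}

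Corollary~\ref{cor:orig} is therefore sharp in the following sense. For
every $n\ge3$ and every collection of fractions $(x_g)_{g\in\Nc_f}$ that
makes a file split, some library with those fractions violates
\eqref{eq:claim}.

\section{Conclusion}\label{sec:concl}

The bound of \cite[Thm.~1]{HTLE} counts the coded transmission of a missing
packet only when the caching set of one matched packet contains the caching
sets of all the others. It is false in general for this reason, although it
is valid for at most two receivers and when no file is split. Fixing a most
widely cached representative for each missing packet accounts for the
omitted cases and gives a short proof of a bound of the same form. On
grouped libraries this bound becomes exact for CA-RAP/CM as $N\to\infty$
and $\delta\to0$. We do not claim that it is tight for other libraries, or
optimal among all delivery schemes.

\end{document}
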